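\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Hybrid Linear Modeling via Iterated Local Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm that recovers $K\ge d$ affine subspaces of dimension $d$ from noisy data in time $K^{O(d/\log d)}$, times a polynomial in the ambient dimension. RANSAC, the Hough transform and local best-fit flats all need time $K^{\Omega(d)}$ in the worst case. The subspaces may be in any position, and the outliers may be adversarial and form a large majority. Each cluster is assumed to have inverse polynomial weight and to be locally $d$-dimensional at an inverse polynomial scale. The algorithm repeatedly subtracts neighboring points, following Blum, Kalai and Wasserman, and never needs a ball that meets only one cluster. If the outliers are randomly perturbed, polynomially many points suffice for time $K^{\eps d}$, for any fixed $\eps>0$ and large $d$. We also show that the exponent $d/\log d$ is optimal if Learning with Errors is exponentially hard.
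\end{abstract}

\section{Introduction}

Tracked features of rigidly moving objects, and images of faces under varying light, lie near unions of affine subspaces (flats). Hybrid Linear Modeling (HLM) asks for these flats, given unlabeled data with noise and outliers. Zhang, Szlam, Wang and Lerman~\cite{ZSWL} proposed to find them locally. Their LBF algorithm fits flats to neighborhoods of data points and selects $K$ out of $70K$ candidates. In contrast, RANSAC~\cite{FB,AW} draws about $K^d$ tuples before one falls in a single cluster. They conjectured that local fitting succeeds, with two exceptions: points may be as close to wrong flats as to their own neighbors, or clusters may look lower-dimensional locally. We ask whether the first exception limits their method or every method.

We use the following formulation, which excludes the second exception. Let $2\le d<D$ and $\alpha,\delta,\sigma\in(0,\frac12]$. A \emph{smoothed point} of a $d$-flat $L\subset\R^D$ is a point $c+\delta g$, where $\|c\|\le1$, $\dist(c,L)\le\sigma$, and $g$ is a standard Gaussian in the subspace parallel to $L$. The center $c$ is arbitrary, and may be random if it is independent of $g$. A data set $X=\{x_i\}_{i=1}^N$ has an \emph{$\alpha$-cluster along $L$} if it contains at least $\alpha N$ members of a sequence of at most $N$ independent smoothed points of $L$. An adversary who sees the sequence chooses these members and all other points of $X$. A flat is \emph{$\eps$-close} to $L$ if it passes within $\eps$ of every point of $L$ of norm at most $2$. Our bounds are in terms of
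\[
\Lambda=\frac{d}{\alpha\delta}.
\]
For $K\ge d$ clusters of comparable size and $\delta\ge K^{-O(1)}$, we have $\Lambda=K^{O(1)}$.

After rescaling, the model covers anisotropic Gaussian clusters. By coupling, at the cost of a constant factor in $\alpha$, it also covers any bounded law on $L$ within total variation distance $1/2$ of its own smoothing. An example is the uniform law on a convex body of inradius at least $10d^{3/2}\delta$, such as the balls and cubes of~\cite{ZSWL}.

Existing guarantees become expensive or inapplicable when there are many flats of small codimension. GPCA~\cite{VMS} uses polynomials of degree $K$. The analysis of sparse subspace clustering~\cite{EV,SC} needs incoherent subspaces. The methods of~\cite{HM,BCPV} need generic outliers and an inlier fraction at least a fixed power of $d/D$. List-decoding methods~\cite{KKK,RY,BK} allow arbitrary outliers, but for small error their exponent grows polynomially in $1/\alpha$. There are quasi-polynomial and polynomial algorithms for mixtures of linear regressions with standard Gaussian covariates~\cite{DK,CQW}. Parallel affine hyperplanes, however, are a known source of hardness~\cite{DKS,BRST,GVV}. To our knowledge, no algorithm of cost $K^{o(d)}$ was known for $K\ge d^2$ arbitrary noisy affine hyperplanes, even with Gaussian clusters and no outliers.

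Parallel hyperplanes also defeat local fitting. If they are spaced $1/K$ apart and the clusters are unit disks, about $K^d$ points are needed before a typical nearest neighbor is closer than the next hyperplane. We show that neighborhoods are useful long before this. Subtracting neighbors removes coordinates and at worst squares the Fourier signal of a flat, however mixed the neighborhoods are. One can afford to do this about $\frac12\log_2 d$ times.

This subtraction scheme is due to Blum, Kalai and Wasserman~\cite{BKW}, who used it for noisy parities. It has been extended to adversarial labels~\cite{FGKP}, to few samples~\cite{Lyu} and to Learning with Errors (LWE)~\cite{KF}, all with uniform covariates. For arbitrary covariates it gives a predictor rather than the hidden parameter~\cite{KMV}. In HLM the slopes are real, the covariates are far from uniform, and outliers can create more spurious frequencies than we have time to list. Our analysis addresses these difficulties.

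The contributions of this paper are the following.
\begin{itemize}
\item We introduce the ILD (Iterated Local Differences) algorithm. With arbitrary outliers, it uses $\Lambda^{O(d/\log d)}$ points, runs in time polynomial in that number, and returns $O(1/\alpha)$ candidates that approximate all the flats (Theorem~\ref{thm:main}). For polynomially many flats the cost drops from $2^{\Theta(d\log d)}$ to $2^{O(d)}$.
\item If the outliers are smoothed too, then for any $2\le A\le d$, $\Lambda^{O(A)}$ points suffice for time $\Lambda^{O(A+d/\log A)}$ (Theorem~\ref{thm:few}).
\item For hyperplanes, the noise may be a constant fraction of the spacing between flats (Theorem~\ref{thm:noise}).
\item Under exponential hardness of LWE, the exponent $d/\log d$ cannot be improved (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:alg} presents the algorithms and their guarantees, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

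\section{Local differences and the ILD algorithm}\label{sec:alg}

We write $e(u)=\exp(2\pi i u)$. The letters $C,c$ denote positive absolute constants, which may change from line to line, and $c_0$ is a fixed small one. Running times count arithmetic operations, roundings and evaluations of $e(\cdot)$, and PCA is treated as a polynomial-time step.

\subsection{Differencing within neighborhoods}

If many points $(z,y)$ satisfy $y\approx w\cdot z+w_0$, then for a suitable $t$ the phases $e(ty)$ have a large Fourier coefficient at frequency $tw$. We first show how to locate such coefficients on a grid.

An \emph{item} is a pair $(k,\phi)$ with $k\in\Z_Q^d$ and $\phi\in\mathbb C$, $|\phi|\le1$. For a list $S$ of items and $\xi\in\Z_Q^d$, let $\widehat S(\xi)$ be the average of $\phi\,e(-\xi\cdot k/Q)$ over $S$. Split the coordinates into $a\ge2$ blocks of size at most $b=\lceil d/a\rceil$. Items are neighbors with respect to a block if they agree on it, so there are at most $Q^b$ neighborhoods.

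\begin{algo}[Local differences]\label{alg:diff}\ \\
\textbf{Input:} a list $S$, the blocks, a divisor $q$ of $Q$, and thresholds $M\ge1$, $\tau\in(0,1]$. Put $\gamma=\tau^{2^{a-1}}/4$.\\
\textbf{Output:} either a set of rejected items or a list of boxes in $\Z_Q^d$.\\
\textbf{Steps:} For each block $J$, start from $S$ and do the following.
\begin{enumerate}
\item For each other block in turn, group the current items by their coordinates in that block. In each group draw a uniformly random member $(k,\phi)$, and replace every member $(k',\phi')$ by $(k'-k,\phi'\bar\phi)$. This gives a list $S_J$ supported on $\Z_Q^J$.
\item Tile $\Z_Q^J$ by cubes of side $q$. Call a location \emph{crowded} if it holds more than $Mq^{-|J|}$ times the number of items in its tile. If more than $\gamma|S|$ items are at crowded locations, reject the corresponding items of $S$ and stop.
\item Tile the frequency space $\Z_Q^J$ by cells of side $Q/q$. Keep the cells containing some $\xi$ with $|\widehat S_J(\xi)|\ge2\gamma$.
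\end{enumerate}
If nothing was rejected, output all products of kept cells, one cell from each block.
\end{algo}

\subsubsection{Theoretical justification}

A \emph{$J$-cube} is a translate of $\{0,\dots,q-1\}^J\times\{0\}^{J^c}$ in $\Z_Q^d$. A set is \emph{$M$-sparse} if, for some block $J$, it meets every $J$-cube in at most $(2q)^{|J|}/M$ points.

\begin{lemma}\label{lem:diff}
Algorithm~\ref{alg:diff} has the following properties.
\begin{enumerate}
\item[(a)] It outputs at most $(81^bM/\gamma^2)^a$ boxes.
\item[(b)] If $|\widehat S(\xi)|\ge\tau$, then with probability at least $\gamma^a$ it either rejects or outputs a box containing $\xi$.
\item[(c)] There is a family $\T$ of $M$-sparse sets, independent of $S$, with $\log|\T|\le Cd^2Q^{b+1}$, such that every rejected set equals $\{(k,\phi)\in S:k\in T\}$ for some $T\in\T$.
\end{enumerate}
\end{lemma}

The bound in (a) does not involve $Q$. This is why we can take the product over all blocks.

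\subsubsection{The complexity of Algorithm~\ref{alg:diff}}

The steps cost $\mathrm{poly}(d)\,Q^b|S|$ operations, in addition to writing the output. If $2^a\approx\sqrt d$, then $Q^b=Q^{O(d/\log d)}$, while $\gamma^{-a}$ is only $(2/\tau)^{O(\sqrt d\log d)}$.

\subsection{Searching for an affine function}

We now apply Algorithm~\ref{alg:diff} to data $(z_i,y_i)\in\R^d\times\R$. In the \emph{filtering mode}, rejected points are deleted, in the spirit of filters from robust statistics~\cite{DKKLMS}. In the \emph{summing mode}, a small data set is first enlarged by adding points together, as in~\cite{Lyu}. For an affine function $\ell$ we write $\|\ell\|=\sup_{\|z\|\le R}|\ell(z)|$.

\begin{algo}[Candidate search]\label{alg:search}\ \\
\textbf{Input:} $(z_i,y_i)_{i=1}^N$, $\alpha$, scales $\rho\le1\le R$ and $\eta\le W$, and $A\in[2,d]$, with $A=d$ in filtering mode.\\
\textbf{Output:} a list of affine functions.\\
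\textbf{Steps:}
\begin{enumerate}
\item Put $q=\lceil CdW/(\alpha\eta)\rceil$, $Q=q\lceil CdR/(\alpha\rho)\rceil$ and $k_i=\lfloor qz_i/\rho\rfloor$, read modulo $Q$. Let $\G$ be the set of multiples of $\alpha/(1000W)$ in $(0,1/\eta]$.
\item Put $a=\lceil\frac12\log_2A\rceil+1$ and $m=\lceil d/A\rceil$. Let $\tau=\alpha/20$ when filtering and $\tau=(\alpha/40)^m/2$ when summing. With $b,\gamma$ as above, put $M=C^b(d/(\alpha\gamma))^3$.
\item Repeat the following trial $\lceil C|\G|/(\alpha\gamma^{a+1})\rceil$ times.
\begin{itemize}
\item Draw $t\in\G$ uniformly. Call $i$ \emph{active} if $\|z_i\|\le R$ and $|y_i|\le2W$. Put $\phi_i=e(ty_i)$ for active $i$, and $\phi_i=0$ otherwise.
\item \emph{Filtering:} run Algorithm~\ref{alg:diff} on the items $(k_i,\phi_i)$ not yet deleted, and delete those it rejects.
\item \emph{Summing:} draw $m$ disjoint random groups of $\lfloor N/m\rfloor$ indices. Form $\lceil Cd^2Q^{b+1}/\gamma^2\rceil$ independent items $(k_{i_1}+\dots+k_{i_m},\,\phi_{i_1}\cdots\phi_{i_m})$, with $i_l$ uniform in group $l$. Run Algorithm~\ref{alg:diff} on them.
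\item From each box returned, take one $\xi'$, represented in $(-Q/2,Q/2]^d$. Put $w'=q\xi'/(Qt\rho)$ and output the $N$ functions $z\mapsto y_j+w'\cdot(z-z_j)$.
\end{itemize}
\end{enumerate}
\end{algo}

Call a random vector \emph{$\rho$-smooth} if it has the law of $c+\rho g$, where $g$ is a standard Gaussian in $\R^d$ independent of $c$.

\begin{proposition}\label{prop:search}
Let $P=\max(d/\alpha,R,1/\rho,W/\eta)$. Algorithm~\ref{alg:search} takes time $NP^{Cd/\log A}$. Let $Z$ be a sequence of at most $N$ independent $\rho$-smooth vectors. When filtering, assume $N\ge P^{Cd/\log d}$. When summing, assume $N\ge P^{CA}$ and $Z=(z_1,\dots,z_N)$. With probability at least $1-\alpha/100$ over $Z$, the following holds for all choices of the remaining data.

Suppose that $\|\ell\|\le W$, and that $I$ is a set of at least $\alpha N/2$ indices whose $z_i$ are distinct members of $Z$ with $\|z_i\|\le R$ and $|y_i-\ell(z_i)|\le\eta$. Suppose that $r\ge\eta$ satisfies
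\begin{equation}\label{eq:iso}
\#\{i:|y_i-\ell(z_i)|\le s\}\le c_0\alpha Ns/\eta\qquad\text{for all }s\ge r.
\end{equation}
Then with probability at least $0.99$ some output $\ell'$ satisfies $\|\ell'-\ell\|\le5\sqrt d\,Rr/\rho$.
\end{proposition}

Condition~\eqref{eq:iso} always holds with $r=\eta/(c_0\alpha)$, whatever the outliers are.

\subsection{The ILD algorithm}

ILD projects the data to $d+1$ dimensions and uses Algorithm~\ref{alg:search} to find successively thinner slabs around the clusters. It then fits flats to these slabs, as LBF does to balls.

\begin{algo}[ILD]\label{alg:ild}\ \\
\textbf{Input:} $X\subset\R^D$, $d,\alpha,\delta,\sigma$, the mode and $A$.\\
\textbf{Output:} at most $4/\alpha$ flats of dimension $d$.\\
\textbf{Steps:}
\begin{enumerate}
\item Draw a standard Gaussian $d\times D$ matrix $G$ and vector $h\in\R^D$. Put $z_i=Gx_i$ and $y_i=h\cdot x_i$. Let $B=\lceil\Lambda^C\rceil$, $W=B^9$ and $\mathcal L=\{0\}$.
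\item While $W\ge B^9\sigma$, make the following pass.
\begin{itemize}
\item For each $\ell_0\in\mathcal L$, run Algorithm~\ref{alg:search} $\lceil C\log(B/\sigma)\rceil$ times on $(z_i,y_i-\ell_0(z_i))$, with $R=1/\rho=B$ and $\eta=W/B^8$. Add $\ell_0$ to each output to obtain candidates.
\item Give each candidate $\ell'$ the neighborhood $\N(\ell')=\{i:\|z_i\|\le B,\ |y_i-\ell'(z_i)|\le2W/B^5\}$. While some neighborhood has at least $\alpha N/4$ indices not yet covered in this pass, select it.
\item Replace $\mathcal L$ by the selected candidates, and halve $W$.
\end{itemize}
\item From each neighborhood selected in the last pass, draw $B^2$ independent uniform points $x_i$ and output their least squares $d$-flat.
\end{enumerate}
\end{algo}

\subsubsection{Theoretical justification and complexity}

\begin{theorem}\label{thm:main}
Let $N\ge\Lambda^{Cd/\log d}$. In filtering mode, ILD takes time $\mathrm{poly}(N,D,\log(1/\sigma))$ and returns at most $4/\alpha$ flats. If $X$ has an $\alpha$-cluster along $L$, then with probability at least $1-\alpha/10$ one of them is $\Lambda^C\sigma$-close to $L$.
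\end{theorem}

By a union bound, the flats of all $K\le1/\alpha$ clusters are found together with probability $0.9$. No angle or distance between flats enters, and $K$ need not be known. A list of length $\Omega(1/\alpha)$ is unavoidable, since outliers can imitate clusters.

Call $X$ \emph{fully smoothed} if its points are independent and of the form $c_i+\delta g_i$, where each $g_i$ is a standard Gaussian, independent of $c_i$, in one of at most $2/\alpha$ fixed $d$-dimensional subspaces. Outliers with an isotropic Gaussian perturbation qualify, because the extra directions can be absorbed into $c_i$.

\begin{theorem}\label{thm:few}
Let $2\le A\le d$ and $N\ge\Lambda^{CA}$. Suppose that $X$ is fully smoothed and that at least $\alpha N$ of its points are smoothed points of $L$. In summing mode, ILD has the guarantee of Theorem~\ref{thm:main} and takes time $\mathrm{poly}(N,D,\log(1/\sigma))\,\Lambda^{Cd/\log A}$.
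\end{theorem}

Thus a data set of polynomial size reduces the exponent of RANSAC by any prescribed constant factor, for large $d$. Taking $A=d^{0.01}$ already gives the exponent $O(d/\log d)$.

\subsection{Adaptation to hyperplanes with large noise}

The error in Theorem~\ref{thm:main} contains a power of $1/\alpha$. This power disappears when a hyperplane stands out from its surroundings, at the price of a longer list.

\begin{theorem}\label{thm:noise}
Let $D=d+1$ and $N\ge(\Lambda/\sigma)^{Cd/\log d}$, and let $X$ have an $\alpha$-cluster along $L$. In time $\mathrm{poly}(N)$ one can compute a list of hyperplanes that has the following property with probability at least $0.9$. If $r\ge\sigma$ and
\begin{equation}\label{eq:iso2}
\#\{x\in X:\dist(x,L)\le s\}\le\tfrac12c_0\alpha Ns/\sigma\qquad\text{for all }s\ge r,
\end{equation}
then some member of the list is $Cd^2\delta^{-1}\sqrt{\log(1/\alpha)}\,r$-close to $L$.
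\end{theorem}

For $K=1/\alpha$ equal clusters on parallel hyperplanes at spacing at least $C\sigma$, condition~\eqref{eq:iso2} holds with $r=C\sigma$.

\section{Lower bounds}\label{sec:lower}

An LWE sample~\cite{Reg} is a pair $(u,\,u\cdot s+\zeta\bmod p)$ with $u$ uniform in $\Z_p^n$. We take the error $\zeta$ and the entries of the fixed secret $s$ to be independent discrete Gaussians of standard deviation $n$. The \emph{exponential LWE hypothesis} states that, for every polynomially bounded prime modulus $p=p(n)$, no algorithm running in time $2^{o(n)}$ distinguishes such samples from uniform ones with constant advantage. In this section, algorithms are randomized Turing machines with access to the digits of their input.

\begin{theorem}\label{thm:lower}
Assume the exponential LWE hypothesis, and let $\eps(d)\to0$.
\begin{enumerate}
\item[(a)] No algorithm has the guarantee and running time of Theorem~\ref{thm:main} for all $N\ge\Lambda^{\eps(d)d/\log d}$.
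\item[(b)] For any fixed integer $\beta\ge1$, no algorithm has the guarantee and running time of Theorem~\ref{thm:noise} for all $N\ge2^{d^\beta}(\Lambda/\sigma)^{\eps(d)d/\log d}$.
\end{enumerate}
\end{theorem}

Part (b) shows that the exponent of the number of flats has order $d/\log d$, even if an extra factor $\exp(\mathrm{poly}(d))$ is allowed. The reduction adapts the link between LWE and parallel hyperplanes~\cite{BRST,GVV}, and the exchange of dimension for modulus in~\cite{BLPRS}. What is new is the matching algorithm.

Methods that see the data only through averages, such as moments or Hough votes~\cite{DH}, cannot reach this exponent. This follows from the standard argument for statistical queries~\cite{Kea}. Let $K\ge4d^2$. For $w\in\{1,\dots,\lfloor K/2d\rfloor\}^d$, let $\mu_w$ be the uniform density on
\[
\{(z,y)\in[0,1]^{d+1}:\dist(w\cdot z-y,\Z)\le\eta\}.
\]
This set surrounds at most $K$ parallel hyperplanes. The functions $\mu_w-1$ have disjoint Fourier supports and squared norm at most $1/(2\eta)$. By Bessel's inequality, the mean of a function bounded by $1$ differs by more than $\eps$ from its uniform mean for at most $1/(2\eta\eps^2)$ values of $w$. So when $\eta=K^{-O(1)}$, distinguishing $\mu_w$ from the uniform density takes either $K^{\Omega(d)}$ averages or precision $K^{-\Omega(d)}$.

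\section{Conclusions and future work}\label{sec:concl}

With $K^{O(d/\log d)}$ points on $K$ parallel disks, nearest neighbors are at distance $K^{-O(1/\log d)}$, while the next flat is at distance $1/K$. The data is then deep inside the first exception of~\cite{ZSWL}, and still the flats can be found in time polynomial in its size. Under the LWE hypothesis, this is where efficient recovery ends, up to a constant in the exponent.

Our constants are large, and we make no claim about practical performance. Three questions remain open. Can smoothing within the flats be replaced by general position, which is all RANSAC needs? Does Theorem~\ref{thm:few} hold with adversarial outliers? Finally, the instances in Theorem~\ref{thm:lower}(a) have $K=\mathrm{poly}(d)$, and those in (b) have noise within a factor $\mathrm{poly}(d)$ of the spacing. Is a smaller exponent possible for noiseless data?

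\appendix

\section{Proof of Lemma~\ref{lem:diff}}

(a) We use Gallagher's proof of the large sieve inequality~\cite{Gal}. Fix a block $J$ of size $n$ for which step 2 does not reject. For $\theta\in[0,1]^J$ put
\[
F(\theta)=|S|^{-1}\sum\phi\,e(-\theta\cdot k),
\]
where the sum is over the items of $S_J$ at uncrowded locations, with $k\in\{0,\dots,Q-1\}^J$. The cells correspond to cubes $E\subset[0,1]^J$ of side $1/q$, and every kept cell has $\sup_E|F|\ge\gamma$.

Write $F=\sum_\Gamma F_\Gamma$ according to the nonempty tiles $\Gamma$, and let $p_\Gamma$ be the fraction of items in $\Gamma$. The moduli of the coefficients of $F_\Gamma$ are at most $Mq^{-n}p_\Gamma$ and sum to at most $p_\Gamma$. Hence $\|F_\Gamma\|_2^2\le Mq^{-n}p_\Gamma^2$.

Multiplying $F_\Gamma$ by a character gives a function $f$ with the same modulus and with frequencies of size at most $q$ in each coordinate. On an interval of length $1/q$ we have $\sup|f|\le q\int|f|+\int|f'|$. Applying this in each coordinate, and then Cauchy--Schwarz, gives
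\[
\sup_E|f|^2\le2^n\sum_{J'\subseteq J}q^{n-2|J'|}\int_E|\partial_{J'}f|^2,
\]
where $\partial_{J'}$ differentiates once in each coordinate of $J'$. Since $\|\partial_{J'}f\|_2\le(2\pi q)^{|J'|}\|f\|_2$ and $2(1+4\pi^2)<81$, we obtain $\sum_E\sup_E|F_\Gamma|^2\le81^nMp_\Gamma^2$.

Finally $|F|^2\le\sum_\Gamma|F_\Gamma|^2/p_\Gamma$, so $\sum_E\sup_E|F|^2\le81^nM$. At most $81^bM/\gamma^2$ cells are therefore kept in each block.

(b) Fix $J$, and let $\lambda_j$ be the average of $\phi\,e(-\xi\cdot k/Q)$ after $j$ rounds of step 1. Suppose the groups of the next round have relative sizes $p_g$ and averages $\lambda_{j,g}$. Given the past,
\[
\E\lambda_{j+1}=\sum_gp_g|\lambda_{j,g}|^2\ge|\lambda_j|^2.
\]
By Jensen's inequality, $\E\lambda_{a-1}\ge\tau^{2^{a-1}}=4\gamma$. As $|\lambda_{a-1}|\le1$, we have $|\lambda_{a-1}|\ge2\gamma$ with probability at least $2\gamma$. Now $\lambda_{a-1}=\widehat S_J(\xi_J)$, and the random choices for different blocks $J$ are independent. This proves (b).

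(c) Each round is described by a table that assigns a vector of $\Z_Q^d$ to each of at most $Q^b$ groups, with zero for empty groups. By induction on the rounds, the total vector subtracted from $k$ depends only on $k_{J^c}$. The rejected items are therefore those in
\[
T=\{k:k_J-g(k_{J^c})\in H\},
\]
where $g$ is determined by the tables and $H$ is the set of crowded locations. Each tile contains at most $q^{|J|}/M$ points of $H$, and a translated cube meets at most $2^{|J|}$ tiles. So $T$ is $M$-sparse. There are at most $a\,Q^{daQ^b}2^{Q^b}$ choices of $J$, the tables and $H$. \qed

\section{Proof of Proposition~\ref{prop:search}}

We have $Q,|\G|\le P^C$, $b\le2d/a$, $2^{a-1}\le2\sqrt A$ and $m\le2d/A$. Thus $\log(1/\gamma)\le CdA^{-1/2}\log P$ in both modes. Also $C^d\le P^{O(d/\log d)}$, because $P\ge d$. Hence $Q^b$, $\gamma^{-a}$ and the bound in Lemma~\ref{lem:diff}(a) are all $P^{O(d/\log A)}$. This gives the running time.

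\paragraph{Step 1: outliers cannot cancel every frequency.}
Let $S$ be any index set containing at least $\alpha N/4$ members of $I$, and put $u_i=y_i-\ell(z_i)$. In this step, sums run over the active $i\in S$. These include $I\cap S$ and satisfy $|u_i|\le3W$.

Let $f$ be the Fej\'er kernel with $\hat f(t)=4\eta(1-4\eta|t|)_+$. Then $f\ge0$, and $f\ge0.8$ on $[-\eta,\eta]$. So $\sum f(u_i)\ge\alpha N/5$.

Fix a smooth even $\psi$ with $0\le\psi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define $f_0$ by $\hat f_0(t)=\hat f(t)\psi(rt)$. Then $\|\hat f_0\|_1\le C\eta/r$, and $\hat f_0''$ is a measure of total variation at most $C\eta r$. Hence
\[
|f_0(u)|\le C(\eta/r)\min(1,r^2/u^2).
\]
Summing over dyadic ranges of $|u_i|$ with~\eqref{eq:iso} gives $\sum|f_0(u_i)|\le Cc_0\alpha N\le\alpha N/10$.

The transform of $f-f_0$ has $L^1$ norm at most $1$ and is supported in $1/r\le|t|\le1/(4\eta)$. So some $t$ in this range has $|\sum e(tu_i)|\ge\alpha N/10$, and by conjugation we may take $t>0$. Round $t$ up to a member of $\G$. This changes the sum by at most $0.02\alpha N$.

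Let $w=\nabla\ell$, so that $\|w\|\le W$, and let $\xi$ be the integer vector nearest to $Qt\rho w/q$. For active $i$, with $k_i$ not yet reduced modulo $Q$,
\[
|tw\cdot z_i-\xi\cdot k_i/Q|\le\frac{\sqrt d\,W}{\eta q}+\frac{d(qR/\rho+1)}{Q}\le\frac{\alpha}{1000}.
\]
Thus, for this $t\ge1/r$, the items indexed by $S$ satisfy $|\widehat S(\xi)|\ge\alpha/20$.

\paragraph{Step 2: a box containing $\xi$ suffices.}
The choice of $q$ gives $\|\xi\|_\infty\le Q/8$ and $q\ge8$. So $\|\xi'-\xi\|_\infty\le Q/q$ for the representative $\xi'$ of a box containing $\xi$. In a trial that uses the $t$ above, this gives $\|w'-w\|_\infty\le2/(t\rho)\le2r/\rho$. For $j\in I$, the corresponding output satisfies
\[
\|\ell'-\ell\|\le2R\|w'-w\|+\eta\le5\sqrt d\,Rr/\rho.
\]

\paragraph{Step 3: smooth points avoid sparse sets.}
If $z$ is $\rho$-smooth, $k=\lfloor qz/\rho\rfloor\bmod Q$, and $T$ is $M'$-sparse, then
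\begin{equation}\label{eq:sparse}
\Pr(k\in T)\le C^b/M'.
\end{equation}
To see this, condition on the center and on the coordinates outside the block $J$ of $T$. Tile $\Z^J$ by cubes of side $q$. Each contains at most $(2q)^{|J|}/M'$ points of the lift of $T$. The maxima of the probability mass function over the tiles sum to at most $(C/q)^{|J|}$, because the maxima of a standard Gaussian density over consecutive unit intervals have a bounded sum. This proves~\eqref{eq:sparse}.

\paragraph{Step 4: the filtering mode.}
By~\eqref{eq:sparse} and the choice of $M$, each $T\in\T$ contains on average at most $\gamma\alpha^2N/32$ of the discretized members of $Z$. By Chernoff's bound, every $T\in\T$ contains at most twice that many, except with probability $|\T|\exp(-\gamma\alpha^2N/96)\le\alpha/100$. Assume this event.

While $\alpha N/4$ members of $I$ survive, each rejection deletes more than $\gamma\alpha N/4$ points. There can be at most $4/(\gamma\alpha)$ such rejections, and together they delete at most $\alpha N/4$ members of $I$. By induction, $\alpha N/4$ members of $I$ always survive, so Step 1 applies before every trial.

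Given the past, a trial therefore rejects or finds a box as in Step 2 with probability at least $\gamma^a/|\G|$, by Lemma~\ref{lem:diff}(b). By Markov's inequality for the waiting time, this happens more than $4/(\gamma\alpha)$ times with probability $0.99$. At least one of these trials finds a box.

\paragraph{Step 5: the summing mode.}
We first show that rejections are unlikely. Fix the groups, of size $n=\lfloor N/m\rfloor$. Let $\nu(k)$ count the tuples, with one index from each group, whose sum is $k$. Let $\nu_i(k)$ count those that avoid the index $i$. For each block $J$ fix a tiling of $\Z_Q^d$ by $J$-cubes, and let $\bar\nu(k),\bar\nu_i(k)$ be the averages over the tile of $k$.

The set $\{k:\nu_i(k)>M'\bar\nu_i(k)\}$ is $M'$-sparse and does not depend on $z_i$. Translates of sparse sets are sparse. So by~\eqref{eq:sparse}, the sum of a given tuple containing $i$ lies in this set with probability at most $C^b/M'$.

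Let $k$ be the sum of $(i_1,\dots,i_m)$. Every other tuple avoids some $i_l$, so $\nu(k)\le1+\sum_l\nu_{i_l}(k)$. If $\nu(k)\ge2$ and $k$ lies in none of the sparse sets above for $i=i_1,\dots,i_m$, it follows that
\begin{equation}\label{eq:flat}
\nu(k)\le2mM'\bar\nu(k)\qquad\text{for every block }J.
\end{equation}
At most $Q^d$ tuples have $\nu(k)=1$. The expected fraction of tuples violating~\eqref{eq:flat} is thus at most
\[
amC^b/M'+Q^d/n^m\le\gamma\alpha/10^4,
\]
where we take $M'=10^5amC^b/(\gamma\alpha)$ and use $N\ge P^{CA}$. Apply Markov's inequality twice. With probability $1-\alpha/100$ over $Z$, this fraction is at most $\gamma/4$ for $96\%$ of the choices of groups.

Summing~\eqref{eq:flat} over tiles shows that the remaining tuples put mass at most $2^{b+1}mM'/M\le\gamma/4$ on any $M$-sparse set. For such groups, a random sum lies in a given $T\in\T$ with probability at most $\gamma/2$. By Hoeffding's inequality and Lemma~\ref{lem:diff}(c), with probability $0.99$ no $T\in\T$ contains more than a fraction $\gamma$ of the items drawn. Rejection is then impossible.

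Now take $t,\xi$ from Step 1 with $S=\{1,\dots,N\}$. By Hoeffding's inequality, with probability $0.99$ every group has Fourier coefficient at least $\alpha/40$ in modulus at $\xi$. The expected coefficient of a random sum is the product of these $m$ coefficients, so it has modulus at least $2\tau$. The items drawn then have coefficient at least $\tau$ in modulus with probability $0.99$. By Lemma~\ref{lem:diff}(b), each trial succeeds with probability at least $\gamma^a/(2|\G|)$, and the trials are independent. \qed

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:few}}

We use three standard facts. The least singular value of a $d\times d$ standard Gaussian matrix is below $s/\sqrt d$ with probability at most $Cs$~\cite{Ede}. For at most $N$ independent points and a class of VC dimension $O(d)$, the largest deviation of a count from its mean has expectation $O(\sqrt{dN})$. For such a class, a random sample of size $Cd\eps^{-1}\log(1/\eps)$ meets every set of measure at least $\eps$, except with probability $\eps$~\cite{HW}.

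The running times follow from Proposition~\ref{prop:search} with $P=B^8$, since there are $O(\log(1/\sigma))$ passes and $|\mathcal L|\le4/\alpha$.

\paragraph{The projection.}
Write $L=o+U\R^d$, where $U$ has orthonormal columns, $U^To=0$ and $\|o\|\le2$. Put
\[
w=(GU)^{-T}U^Th,\qquad v=h-G^Tw,\qquad \ell(z)=w\cdot z+v\cdot o.
\]
Then $U^Tv=0$ and $y_i-\ell(z_i)=v\cdot(x_i-o)$. Given $GU$ and $U^Th$, the vector $v$ is a centered Gaussian in the orthogonal complement of $U\R^d$, with variance $1+\|w\|^2$ in each direction. So, given also the data,
\begin{equation}\label{eq:res}
y_i-\ell(z_i)\sim N\big(0,\,(1+\|w\|^2)\dist(x_i,L)^2\big).
\end{equation}
If $B$ is a large enough power of $\Lambda$, the following hold together with probability at least $1-\alpha/50$.
\begin{enumerate}
\item[(E1)] $\|\ell\|\le2B^2$, and the singular values of $\delta GU$ are at least $1/B$. In Theorem~\ref{thm:few}, the latter also holds for all $2/\alpha$ subspaces.
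\item[(E2)] A set $I$ of at least $\alpha N/2$ cluster points satisfies $\|x_i\|,\|z_i\|\le B$ and $|y_i-\ell(z_i)|\le B\sigma$.
\item[(E3)] At most $N/B^4$ data points satisfy both $\dist(x_i,L)>B^{15}\sigma$ and $|y_i-\ell(z_i)|\le B^{10}\sigma$.
\item[(E4)] Every slab in $\R^d$ of half-width $B^{-2}$ contains at most $2N/B$ of the $z_i$ with $i\in I$. The same holds for slabs in $L$ and the projections of these $x_i$ onto $L$.
\end{enumerate}
Indeed, (E1) follows from the singular value bound. It implies that, given $G$, the images of the smoothed points are independent and $(1/B)$-smooth. For (E2), apply Markov's inequality to the number of members of the whole smoothed sequence that violate one of the bounds. For (E3), the expected count is at most $N/B^5$ by~\eqref{eq:res}. For (E4), a smoothed point lies in a given slab with probability at most $1/B$, and the VC bound applies to the whole sequence because $N\ge B^5$.

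We also assume the event of Proposition~\ref{prop:search}. It is the same in all passes, because $q$, $Q$ and the $k_i$ do not change.

\paragraph{The passes.}
We claim that each pass starts with some $\ell_0\in\mathcal L$ satisfying $\|\ell-\ell_0\|\le W$. This is true initially by (E1). Since $\eta\ge B\sigma$, Proposition~\ref{prop:search} applies to $\ell-\ell_0$ with $r=\eta/(c_0\alpha)$. It gives a candidate within $B^3\eta=W/B^5$ of $\ell$. The repetitions make the total failure probability over all passes at most $1/B$.

The neighborhood of this candidate contains $I$. So when the selection stops, at least $\alpha N/4$ members of $I$ are covered. Some selected $\ell''$ therefore has
\[
|\N(\ell'')\cap I|\ge\alpha^2N/16\ge4N/B.
\]
At these points $|\ell''-\ell|\le3W/B^5$. By (E4), $\|\nabla(\ell''-\ell)\|\le3W/B^3$. Hence $\|\ell''-\ell\|\le7W/B^2\le W/2$, which proves the claim.

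\paragraph{The best-fit flat.}
Let $\N=\N(\ell'')$ in the last pass, where $W<2B^9\sigma$. Every $i\in\N$ has $|y_i-\ell(z_i)|\le W\le B^{10}\sigma$. Put $\Delta=B^{15}\sigma$. By (E3), a fraction at most $B^{-3}$ of $\N$ is farther than $\Delta$ from $L$. With probability $1-1/B$, no sampled point is that far. The least squares flat $\hat L$ then has total squared error at most $B^2\Delta^2$, so it passes within $B\Delta$ of every sampled point.

Let $Y$ be the set of projections onto $L$ of the sampled members of $I$. By (E4), at least $2N/B$ members of $\N\cap I$ project outside any given slab of half-width $B^{-2}$. By the third standard fact, with probability $1-2/B$ no such slab contains $Y$.

For a unit normal $n$ of $\hat L$ and a point $\hat x\in\hat L$, the affine function $x\mapsto n\cdot(x-\hat x)$ has modulus at most $2B\Delta$ on $Y$. Its slope along $L$ is therefore at most $2B^3\Delta$. The points of $Y$ have norm at most $B+1$, so the function is at most $B^5\Delta$ at all points of $L$ of norm at most $2$. Thus $\hat L$ is $B^{20}\sigma$-close to $L$. The failure probabilities sum to less than $\alpha/10$. \qed

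\section{Proof of Theorem~\ref{thm:noise}}

Let $y$ be the coordinate in which the unit normal of $L$ is largest in modulus, and let $z$ denote the other coordinates. Then $L$ is the graph of an affine function $\ell$, and $|y-\ell(z)|=\lambda\dist(x,L)$ with $1\le\lambda\le\sqrt{d+1}$. The $z$-coordinates of smoothed points are $\rho$-smooth for $\rho=\delta/\sqrt{d+1}$.

Take $R=C\sqrt{d\log(1/\alpha)}$ and $W=C\sqrt d\,R\ge\|\ell\|$. With probability $0.99$, at most $\alpha N/2$ smoothed points have norm above $R$. If $\lambda\sigma\le\eta\le2\lambda\sigma$, then~\eqref{eq:iso2} implies~\eqref{eq:iso} with $2\lambda r$ in place of $r$.

Run Algorithm~\ref{alg:search} in filtering mode for each choice of the coordinate $y$ and each $\eta=2^j\sigma$ between $\sigma$ and $2\sqrt{d+1}\,\sigma$. Output the graphs of all functions found. Here $P\le(\Lambda/\sigma)^C$. Proposition~\ref{prop:search}, applied with the least admissible $r$, gives the error bound $10\sqrt d\,R\lambda r/\rho$, as required. \qed

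\section{Proof of Theorem~\ref{thm:lower}}

For part (a), put $\beta=0$. Given the LWE dimension $n$, let $d=\lceil n^{1/(\beta+1)}\rceil$ and $m=d^\beta$. Pad $s$ with zeros, and $u$ with uniform entries, to length $dm=O(n)$. Index the coordinates by $(l,i)$ with $1\le l\le d$ and $0\le i<m$. With probability $1-o(1)$, all entries of $s$ and all $2^{o(n)}$ errors are at most $n^2$ in modulus, and $|s_{1,0}|\ge4$. We condition on this. Let $p$ be a prime of size about $n^{C'}$, with $C'$ chosen last, and put $\eta=3n^3/p$.

\paragraph{The data.}
Map a sample $(u,u')$ to $x=(z,y)\in[0,1)^{d+1}$ by
\[
z_l=\sum_{i<m}u_{l,i}p^{-i-1}+p^{-m}\theta_l,\qquad y=\frac{u'+\theta_0}{p}+\theta'\pmod1,
\]
where $\theta_0,\dots,\theta_d$ are uniform in $[0,1)$ and $\theta'$ is uniform in $[-2\eta,2\eta]$, all independent. Uniform samples give uniform points.

For LWE samples, put $w_l=\sum_is_{l,i}p^i$ and $v=(w,-1)$. Then $\|v\|_\infty\ge4$, since $w_1\equiv s_{1,0}\pmod p$. Modulo $1$, the number $p^iz_l$ is within $1/p$ of $u_{l,i}/p$. So $w\cdot z$ is within $\eta$ of $(u'+\theta_0)/p$ modulo $1$. The density $\mu$ of $x$ is therefore at most $1/(4\eta)$. It equals $1/(4\eta)$ where $\dist(v\cdot x,\Z)\le\eta$, and it vanishes where this distance exceeds $3\eta$.

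\paragraph{The cluster.}
Let $\mathcal C=[\frac1{10d},1-\frac1{10d}]^{d+1}$, which has volume at least $1/2$. For $x$ uniform in $\mathcal C$, the density of $v\cdot x$ is symmetric, unimodal, at most $1/2$, and supported on an interval of length at most $\|v\|_1$. At the integer $j$ nearest its center, this density is thus at least $1/(2\|v\|_1)$. So $L=\{x:v\cdot x=j\}$ meets $\mathcal C$ in a set of $d$-volume at least $\|v\|/(4\|v\|_1)$.

Choose a center uniformly in $L\cap\mathcal C$, displace it uniformly by at most $\eta/\|v\|$ in the normal direction, and smooth it with $\delta=1/(100d^2)$. The resulting law has density at most $2\|v\|_1/\eta$ and gives the unit cube mass at least $1/2$. On the cube, $\mu$ dominates $1/(8\|v\|_1)$ times this law.

Let $\alpha$ be the power of two with $\alpha\le1/(32\|v\|_1)<2\alpha$, and put $\sigma=64\sqrt{d+1}\,\eta\alpha\ge\eta/\|v\|$. By coupling and Chernoff's bound, a sample of $N\ge\alpha^{-3}n$ points has an $\alpha$-cluster along $L$ with probability $1-o(1)$. To obtain $\|c\|\le1$, we divide all lengths by $\sqrt{d+1}$ before calling the algorithm. This affects the estimates below only by powers of $d$.

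The $\mu$-mass within distance $t$ of $L$ is at most $C(1+t\|v\|)/\|v\|_\infty\le Cd(\alpha+t)$. For large $C'$, uniform convergence of empirical distribution functions shows that~\eqref{eq:iso2} holds with $r=Cd\sigma$, with probability $1-o(1)$.

\paragraph{The distinguisher.}
In part (a) we have $m=1$, so $\Lambda\le n^C$ independently of $p$. In part (b), $\log(1/\alpha)\le n^2$ for large $n$. In both parts, the supposed algorithm thus returns a hyperplane that is $n^C\sigma$-close to $L$, with $C$ independent of $C'$. A slab of half-width $n^C\sigma$ around that hyperplane has $\mu$-mass at least $2\alpha$. Under the uniform law, every such slab has mass at most $n^C\eta\alpha$, which is below $\alpha$ once $C'$ is large.

We try the $O(m\log p)$ possible values of $\alpha$, stop each run at its time bound, and test all returned slabs on fresh samples. This distinguishes LWE from uniform with constant advantage. Finally $\log(\Lambda/\sigma)=O(m\log d)$, so the total time is
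\[
\exp\big(O(d^\beta+m\log d+\eps(d)\,dm)\big)=2^{o(n)},
\]
which contradicts the hypothesis. \qed

\end{document}
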